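\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title[Phase retrieval below Milgram's count]{Phase retrieval below Milgram's count in almost every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 94A12, 15A63}

\begin{document}

\begin{abstract}
Let $m_\C(d)$ be the least number of vectors that do phase retrieval in
$\C^d$, and let $\alpha$ be the number of ones in the binary expansion
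of $d-1$. Topology forces $m_\C(d)\ge4d-2\alpha-O(1)$, while Milgram's
bilinear maps achieve $4d-\alpha+O(1)$ with measurements of
unrestricted rank. We prove that
$m_\C(d)\le4d-(1+c)\alpha$ for an absolute constant $c>0$ and all $d$
outside a set of density zero. Thus Milgram's count has the wrong
second term in almost every dimension, and rank-one measurements
already beat it. The constant $c$ is small and is not computed.
\end{abstract}

\maketitle

\section{Statement}

Vectors $a_1,\dots,a_m\in\C^d$ \emph{do phase retrieval} if the numbers
$|\langle a_j,x\rangle|^2$ determine each $x\in\C^d$ up to a unimodular
factor. Write $m_\C(d)$ for the least possible $m$, and $\alpha(n)$ for
the number of ones in the binary expansion of $n$. Conca, Edidin,
Hering and Vinzant \cite{CEHV} proved $m_\C(d)\le4d-4$, with equality
when $d-1$ is a power of two. Exact computations saved one vector for
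$d=4$ (Vinzant \cite{Vinzant}; this is optimal \cite{HuangKim}) and for
$d=6$ (Kim \cite{Kim}). Heinosaari, Mazzarella and Wolf \cite{HMW}
allowed Hermitian measurements of any rank, and showed that the saving
from $4d$ then lies between $\alpha(d-1)$ and $2\alpha(d-1)$, up to an
additive constant. Their construction is Milgram's \cite{Milgram}.
Their obstruction, as sharpened by Wang and Xu \cite{WangXu}, gives
$m_\C(d)\ge4d-2-2\alpha(d-1)$ for $d>4$. We show that the typical
saving exceeds Milgram's by a constant factor, even for vectors.

\begin{theorem}\label{thm:main}
There is an integer $k\ge1$ with the following property. Let $\nu(n)$
be the largest number of non-overlapping occurrences of the word
$1^k(0^{40}1100)^4$ in the binary expansion of $n$. Then for all
$d\ge2$,
\begin{equation}\label{eq:main}
m_\C(d)\le4d-3-\alpha(d-1)-\lfloor\nu(d-1)/2\rfloor .
\end{equation}
Consequently there is a constant $c>0$ such that
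\[
m_\C(d)\le4d-(1+c)\,\alpha(d-1)
\]
for all but $O(x^{1-c})$ of the dimensions $d\le x$.
\end{theorem}

Exponents in the word denote repetition. Phase retrieval is an open
condition, so the vectors can be given Gaussian-integer entries. Even
without its last term, \eqref{eq:main} recovers the counts $11$ and
$19$ of \cite{Vinzant,Kim}, and is below $4d-4$ unless $d-1$ is a power
of two. The substance of the theorem is the last term. We do not
determine the typical coefficient of $\alpha$, which may be as large as
$2$, and the vectors involve small parameters chosen by compactness.

The starting point is Kim's reduction \cite{Kim}, which builds on the
two-circle frames of Bodmann and Hammen \cite{BH}: moduli on a line
leave only a real pencil of polynomials undetermined. We also borrow
from \cite{Kim} the idea that an equation can be dropped when a
Wronskian-like map omits a value. Lemma~\ref{lem:half}(a) is a
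polynomial form of Milgram's doubling. The new step is to let the
omitted value depend on the common factor of the pencil. One
finite-dimensional problem, independent of $d$, then removes an
equation at every occurrence of the word.

\section{Verification}

All unknowns below range over closed cones and all conditions are
closed and homogeneous. By compactness, a problem without nonzero
solutions therefore still has none after a small perturbation.

\subsection*{Reduction to polynomials}
Regard $\R[t]_n$, the polynomials of degree $\le n$, as binary forms of
degree $n$. Thus $\infty$ may be a root, and divisibility and
coprimality are meant in this sense. A \emph{kernel of degree $n$} is a
real polynomial $P=\sum_{a,b\le n}P_{ab}t^at'^b$. Put
\[
[h]=h(t)h(t'),\qquad X\wedge Y=X(t)Y(t')-Y(t)X(t'),
\]
and call a nonzero sum of kernels $[h]$ \emph{positive}. Let $S_n$ be
the set of kernels
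\begin{equation}\label{eq:S}
\omega=P\cdot(U\wedge V),\qquad
U,V\in\R[t]_e\text{ independent},\quad
P\text{ positive of degree }n-e,\quad1\le e\le n .
\end{equation}
Let $S_n^-$ consist of those having such a representation with $e<n$.
A common factor of $U,V$ can be absorbed in $P$. Both sets become
closed cones when $0$ is added, because a product of nonzero
polynomials is nonzero. A \emph{system} on $S_n$ is a finite list of
linear forms on the skew kernels of degree $n$. It is
\emph{nonsingular} if it has no zero in $S_n$.

Here is the link with phase retrieval. For $f,g\in\C[t]_n$ let
$Q=f(t)f^\#(t')-g(t)g^\#(t')$, where $\#$ conjugates coefficients.
Suppose $Q\ne0$ and $Q(t,t)\equiv0$. Cancelling $h=\gcd(f,g)$ in
$ff^\#=gg^\#$ gives, as in \cite{Kim}, $f=h(U+iV)$ and
$g=e^{i\theta}h(U-iV)$ with $U,V$ real. Taking imaginary parts of
coefficients,
\begin{equation}\label{eq:link}
\operatorname{Im}Q
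=2\bigl([\operatorname{Re}h]+[\operatorname{Im}h]\bigr)(V\wedge U)\in S_n .
\end{equation}

Now write $X=X_e(x)+tX_o(x)$ with $x=t^2$. For a \emph{weight}
$\lambda>0$ define linear maps by
\[
\rho_\lambda\bigl(X(t)Y(t')\bigr)=X_e(x)Y_e(x')+\lambda X_o(x)Y_o(x'),
\qquad w(X\wedge Y)=X_eY_o-X_oY_e .
\]
If $\omega$ has degree $n$, then $\rho_\lambda\omega$ has degree
$\lfloor n/2\rfloor$, and $w(\omega)\in\R[x]_{n-1}$ satisfies
$\omega(t,-t)=-2t\,w(\omega)(t^2)$. For a positive kernel
$P=\sum[h]$ put $P^\flat(x)=P(t,-t)=\sum(h_e^2-xh_o^2)$. This is a
nonzero form of the same degree as $P$, it is nonnegative for $x<0$,
and
\begin{equation}\label{eq:flat}
w(P\omega)=P^\flat\,w(\omega).
\end{equation}

\begin{lemma}\label{lem:half}
Let $\omega\in S_n$ be written as in \eqref{eq:S} with $U,V$ coprime,
and let $n'=\lfloor n/2\rfloor$.
\begin{enumerate}
\item[(a)] If $w(\omega)=0$, then $U,V$ are polynomials in $t^2$ and
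$\rho_\lambda\omega\in S_{n'}$. If moreover $n$ is even and
$\omega\in S_n^-$, then $\rho_\lambda\omega\in S_{n'}^-$.
\item[(b)] If $T\in\R[x]_{n-1}$ has $n-1$ simple negative roots and
$\omega\in S_n^-$, then $w(\omega)$ is not a nonzero multiple of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:flat}, $U/V$ is even. So $U=U_1(t^2)$ and $V=V_1(t^2)$
with $U_1,V_1$ of degree $e/2$, and
$\rho_\lambda\omega=(\rho_\lambda P)(U_1\wedge V_1)$.
(b) Every factor of $T$ of positive degree changes sign on $x<0$, and
$P^\flat$ does not.
\end{proof}

The \emph{lift} to $S_n$ of a system $E$ on $S_{n'}$ consists of
$E\circ\rho_\lambda$ and the $n$ coefficients of $w$. By (a), lifts
preserve nonsingularity. Reading the digits of $n$ from the left and
starting from $S_0=\emptyset$, we obtain a nonsingular system of
$\sum_i\lfloor n/2^i\rfloor=2n-\alpha(n)$ forms. This is Milgram's
count.

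\subsection*{Return to vectors}
A \emph{point form at $t_0\in\R$} is a form
$X\wedge Y\mapsto X(t_0)b(Y)-Y(t_0)b(X)$, where $b$ is a linear
functional. A space of forms has \emph{cost $\le M$} if, for every
$\eps>0$, a fixed basis of it can be approximated within $\eps$ from
the span of $M$ point forms at points of $(-\eps,\eps)$. Cost is
subadditive. By divided differences, the coefficients $\omega_{ab}$
with $a,b<C$ span a space of cost $\le C^2$.

\begin{lemma}\label{lem:cost}
If a system on $S_{\lfloor n/2\rfloor}$ spans a space of cost
$\le M\le n$, its lift spans one of cost $\le M+n$.
\end{lemma}

\begin{proof}
Take approximating point forms $p_1,\dots,p_M$. After a small
translation of the variable and a smaller perturbation, their points
$x_l$ are positive and distinct. Put $t_l=\sqrt{x_l}$. The functionals
$X_e(x_l),X_o(x_l)$ are combinations of $X(\pm t_l)$, so
$p_l\circ\rho_\lambda=p_l^++p_l^-$ with $p_l^\pm$ a point form at
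$\pm t_l$. The form $w(x_l)$ is a point form at both $t_l$ and $-t_l$.
Hence
\begin{equation}\label{eq:pair}
w(x_l)+\eta p_l^+,\qquad-w(x_l)+\eta p_l^-
\end{equation}
are point forms. Their span contains $p_l\circ\rho_\lambda$ and a form
within $O(\eta)$ of $w(x_l)$. Add the values of $w$ at $n-M$ further
small positive points, and let $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:vectors}
Let $n_*=\lfloor n/2^r\rfloor$. Suppose a nonsingular system of $m$
forms on $S_{n_*}$ spans a space of cost $\le M$, where
$m\le M\le2n_*$ and $M-m\le2^r$. Then
\[
m_\C(n+1)\le2n+1+m+\textstyle\sum_{0\le i<r}\lfloor n/2^i\rfloor .
\]
\end{proposition}

\begin{proof}
Put $K=M-m$. We may assume that the $m$ forms are combinations of point
forms $p_1,\dots,p_M$. Then $(p_l(\omega))_l$ avoids some
$K$-dimensional subspace of $\R^M$ for all $\omega\in S_{n_*}$.

For $i=r,r-1,\dots,0$ we construct equations
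\begin{equation}\label{eq:aux}
p_l(\omega)=\sum_{0\le c<2^i}T_{lc}A_c(x_l)
\end{equation}
having only the zero solution. Here $p_l$ is a point form at $x_l$, the
$T_{lc}$ are constants, $\omega\in S_{\lfloor n/2^i\rfloor}\cup\{0\}$,
and $A_c$ is an unknown polynomial of degree less than
$\#\{0\le a<K:a\equiv c\bmod2^i\}$. For $i=r$ the unknowns $A_c$ are $K$
constants, which we use to parametrize the avoided subspace.

To pass from $i$ to $i-1$, make the $x_l$ positive and distinct by
translation and perturbation. Merge the unknowns into
$\tilde A_c(t)=A_c(t^2)+tA_{c+2^{i-1}}(t^2)$. The right side of
\eqref{eq:aux} is then $B_l^++B_l^-$, where $B_l^\pm$ is a combination
of the values $\tilde A_c(\pm t_l)$. Equate the two forms
\eqref{eq:pair} to $\eta B_l^+$ and $\eta B_l^-$, and impose $w=0$ at
further positive points, $\lfloor n/2^{i-1}\rfloor$ points being used
in all. The new equations imply \eqref{eq:aux} for
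$\rho_\lambda\omega$, and $w(\omega)=O(\eta)$ for normalized unknowns.
By Lemma~\ref{lem:half}(a) they have only the zero solution for small
$\eta$. The number of equations never exceeds twice the degree, so the
step can be repeated.

We end with $M'=M+\sum_{i<r}\lfloor n/2^i\rfloor$ equations
$p_l(\omega)=T_lA(t_l)$, where $\deg A<K$. We may assume that the $t_l$
are distinct and $T_l\ne0$. Let $b_l$ be the functional in $p_l$, and
let $Z$ be monic with $2n+1-K$ simple real roots, different from the
$t_l$. Measure $f\in\C[t]_n$ by its values at the roots of $Z$ and by
\[
f(t_l)-i\eps\,\frac{Z(t_l)}{T_l}\,b_l(f),\qquad l=1,\dots,M' .
\]
If phase retrieval fails, some $Q=f(t)f^\#(t')-g(t)g^\#(t')$ of norm
one satisfies
\[
Q(t,t)=2\eps Z(t)A(t),\quad\deg A<K,\qquad
p_l(\operatorname{Im}Q)=T_lA(t_l)+O(\eps).
\]
Suppose this happens along a sequence $\eps\to0$. Then $A$ stays
bounded. A limit of the $Q$ has the same shape, since it has at most
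one eigenvalue of each sign, and it vanishes for $t=t'$. By
\eqref{eq:link} it gives a nonzero solution of our equations, a
contradiction. So $2n+1-K+M'$ measurements suffice.
\end{proof}

\subsection*{Two halvings at once}
Put $u=t^4$ and $W_\lambda(\omega)=(w(\omega),w(\rho_\lambda\omega))$,
a pair of polynomials in $x$ and in $u$ respectively. For a positive
kernel $N$, the expression $W_\lambda(N\cdot X\wedge Y)$ is alternating
and $\R[u]$-bilinear in $X,Y$. By Lemma~\ref{lem:half}(a), it vanishes
only when $X,Y$ are proportional over $\R(u)$. Call $0\ne h\in\R[t]_j$
\emph{primitive} if no form of positive degree in $t^4$ divides it.
For such $h$,
\begin{equation}\label{eq:kernel}
g\mapsto W_\lambda(N\cdot h\wedge g)\text{ has kernel $\R h$ on }\R[t]_j .
\end{equation}
The conclusion of part (b) below does not involve $n$. This is what
will make our problem finite.

\begin{lemma}\label{lem:limit}
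Let $\omega_l=N_l\cdot(X_l\wedge Y_l)\in S_n$, with
$X_l,Y_l\in\R[t]_q$, converge to a nonzero kernel. Suppose
$W_\lambda(\omega_l)/\delta_l\to L$, where $\delta_l\to0$. After
changing bases and passing to a subsequence,
\[
N_l\to N,\qquad(X_l,Y_l)\to\bigl(hU(t^4),hV(t^4)\bigr),
\]
with $U,V\in\R[u]_e$ coprime, $h\in\R[t]_j$ and $j=q-4e$. If $h$ is
primitive, then:
\begin{enumerate}
\item[(a)] $L=W_\lambda(N\cdot h\wedge g)$ for some polynomial $g$;
\item[(b)] if $L=(u-u_0)^{2e}A$ with $A$ polynomial, $u_0<0$ and
$N^\flat(\sqrt{u_0})\ne0$, then $A=W_\lambda(N\cdot h\wedge g)$ for
some $g\in\R[t]_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $X_l,Y_l$ orthonormal. The limit kernel has $W_\lambda=0$, so the
first assertion follows from Lemma~\ref{lem:half}(a).

(a) View $\R[t]$ as a free $\R[u]$-module with basis $1,t,t^2,t^3$. Let
$Q_l=X_l\wedge_uY_l$ be the exterior product in this module; then
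$W_\lambda(\omega_l)$ is bilinear in $N_l$ and $Q_l$. Since
$X_l\wedge_uQ_l=0$, any limit $Q$ of multiples of $Q_l$ satisfies
$h\wedge_uQ=0$. As $h$ is part of a basis, $Q=h\wedge_ug$. If
$Q_l/\delta_l$ were unbounded, a limit of $Q_l/|Q_l|$ would be a
nonzero $h\wedge_ug$ with $W_\lambda(N\cdot h\wedge g)=0$, which is
impossible. So we may assume $Q_l/\delta_l\to Q=h\wedge_ug$.

(b) Work modulo $u-u_0$, so that $\R[x]$ becomes $\C$. The first
component of $L$ is $N^\flat(h_eg_o-h_og_e)$ and $h\not\equiv0$, so
$g\equiv(a+bx)h$ with $a,b$ real. The second component is then
$b\,(\rho_\lambda(N[h]))^\flat(u_0)$. Writing $N=\sum[p]$, the factor
after $b$ is positive unless every $ph\equiv0$; but some $p$ is a unit,
because $N^\flat(\sqrt{u_0})\ne0$. Hence $b=0$ and $u-u_0$ divides $Q$.
Repeating, $Q=(u-u_0)^{2e}h\wedge_ug$ for a new $g$.

It remains to bound $\deg g$. Put $d_c=\lfloor(j-c)/4\rfloor$ and write
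$h=\sum t^ch_c(u)$, and likewise for $g$. The $(c,c')$ coordinate of
$Q_l$ has degree $\le2e+d_c+d_{c'}$, so
$\deg(h_cg_{c'}-h_{c'}g_c)\le d_c+d_{c'}$. Primitivity at $\infty$
gives a $c$ with $h_c\neq0$ and $\deg h_c=d_c$. Subtract an
$\R[u]$-multiple of $h$ from $g$ to make $\deg g_c<d_c$. Then
$\deg g_{c'}\le d_{c'}$ for all $c'$.
\end{proof}

\subsection*{The finite problem}
Fix $\lambda>0$ and $u_0<0$, and put $v=u^2$, $s=u^4$. Define compact
sets
\begin{align*}
\cA&=\{P\text{ positive of degree }12:\ \rho_1^2\rho_\lambda^2P=1\},\\
\cE&=\{R\text{ positive of degree }8:\ (\rho_\lambda^2R)^\flat=v^2+1\}.
\end{align*}
For $R\in\cE$ and $N=\rho_\lambda^2R$ put $\beta(R)=N_{01}+N_{12}$.
Expanding gives
\begin{equation}\label{eq:beta}
W_1\bigl(N\cdot(1\wedge u)\bigr)=(v^2+1,\beta(R)).
\end{equation}
Let $h_\pm=u^2\pm\sqrt2\,u+1$ and $R_\pm=[h_\pm(t^4)]$. Call $R\in\cE$
\emph{good} if $R\ne R_\pm$ and $R^\flat(\sqrt{u_0})\ne0$. In any
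factorization $R=N[h]$ of a good kernel, $h$ is primitive. Indeed, if
$a(t^4)$ divides $h$, then $a(u)a(-u)$ divides $v^2+1$, so $a$ is
constant or proportional to $h_\pm$. Put
\[
K(R)=\{W_\lambda(N\cdot h\wedge g):\ R=N[h],\ g,h\in\R[t]_j,\ 0\le j\le8\}
\subset\R[x]_7\times\R[u]_3=\R^{12},
\]
and define $K^-(R)$ likewise with $j<8$. By \eqref{eq:kernel}, $K$ and
$K^-$ have closed graphs over the good kernels. Hence
\[
\cK'=\{(R,\kappa,A)\in\cE\times\R\times\R^{12}:\
\kappa=\beta(R),\text{ and $R$ is not good or }A\in K(R)\}
\]
is closed. Let $\cK\subset\cA\times\R^{13}$ consist of the triples
$(P,\kappa,A)$ satisfying one of the following:
\begin{enumerate}
\item[(i)] $P$ is proportional to $[h(t^4)]$ and
$W_1(h\wedge g)=(v^2+1,\kappa)$, for some $g,h\in\R[u]_3$;
\item[(ii)] $P$ is proportional to $R\,[\ell(t^4)]$ and
$(R,\kappa,A)\in\cK'$, for some $R\in\cE$ and $\ell\in\R[u]_1$.
\end{enumerate}
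This set is closed too, by \eqref{eq:kernel}.

\begin{proposition}\label{prop:finite}
For suitable $\lambda$ and $u_0$ there are polynomial maps
$L_1,\dots,L_4:\cA^4\to\R^{13}$ such that for every
$p=(P_1,\dots,P_4)\in\cA^4$ some $i$ has $(P_i,L_i(p))\notin\cK$.
\end{proposition}

The proof is in Appendix~\ref{app:finite}. Fix such data.

\subsection*{Removing an equation}

\begin{proposition}\label{prop:remove}
There is an absolute constant $C$ such that the following holds. Let
$E_0$ be a nonsingular system on $S_n$, $n\ge C$, which includes the
coefficients of $w$. Append $(0^{40}1100)^4$ to the binary expansion of
$n$ to obtain $\tilde n$. Let $\tilde E_0$ be the iterated lift of
$E_0$ to $S_{\tilde n}$, with weight $\lambda$ at the last two digits
of each $1100$ and weight $1$ elsewhere. Then $S_{\tilde n}$ carries a
nonsingular system of $|\tilde E_0|-1$ forms, all in the span of
$\tilde E_0$ and the coefficients $\omega_{ab}$ with $a,b<C$.
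\end{proposition}

\begin{proof}
A form keeps its name when composed with the maps $\rho$. Let
$z_0,z_1,\dots\in E_0$ be the coefficients of $w$ in ascending order.
We shall remove $y=z_0$.

For $0\le i\le4$, an \emph{$i$-th problem} consists of a system $E$, a
list $H$ of $13i$ forms, and lists $F_j$ of $13$ forms for $i<j\le4$.
Both $H$ and the $F_j$ depend polynomially on a parameter
$p=(P_{i+1},\dots,P_4)\in\cA^{4-i}$. A \emph{solution} is a pair
$(\omega,p)$, with $\omega$ in the current $S_n$, such that
\begin{equation}\label{eq:problem}
E=0,\qquad H=0,\qquad
\text{$y=0$ or $(P_j,F_j/y)\in\cK$}\quad(i<j\le4).
\end{equation}
These conditions are closed. Start with $E=E_0\setminus\{y\}$ and
$F_j=yL_j(p)$. This $0$-th problem has no solution, by
Proposition~\ref{prop:finite}. Each block $0^{40}1100$ will turn an
unsolvable $i$-th problem into an unsolvable $(i+1)$-th one, adding to
$E\cup H$ exactly as many forms as the lifts do. An unsolvable fourth
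problem is a nonsingular system $E\cup H$.

Let $D$ bound the degrees of the $L_j$, and let $B$ be the number of
monomials of degree $\le D$ in the coefficients of a kernel of degree
$12$. We maintain three properties: $H$ and the $F_j$ have degree
$\le D$ in $p$; the coefficients of their nonconstant monomials are
combinations of the $z_a$ with $a<B^i$; and $z_a\in E$ for
$B^i\le a<B^4$.

\emph{The forty zeros.} Fix one parameter $p_0$, and list $y$ and the
forms $H(p_0)$ as $y_1,\dots,y_{40}$, padding with zeros. Together with
$E$ they form a nonsingular system. At the $l$-th zero digit, add to
$E$ the equations $w=\eta\,y_lT$, with $T$ as in
Lemma~\ref{lem:half}(b). For small $\eta>0$ the problem stays
unsolvable. On $S^-$ these equations force $w=0$ and $y_l=0$, and
$\rho_1$ then maps $\omega$ into the previous $S^-$. So after forty
zeros, in degree $n'$ say, $E$ has no zero in $S_{n'}^-$.

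\emph{Reading off a parameter.} The digits $1100$ lead to degree
$16n'+12$. For $\omega$ of this degree put
$\omega^{(1)}=\rho_\lambda^2\omega$ and
$\omega^{(2)}=\rho_1^2\omega^{(1)}$, and write
$\omega=\sum_{c,c'<16}t^ct'^{c'}\omega^{cc'}(s,s')$. Suppose that
\begin{equation}\label{eq:W0}
W_\lambda(\omega)=0,\qquad W_1(\omega^{(1)})=0,
\end{equation}
and that $\omega^{(2)}\notin S_{n'}^-$. Lemma~\ref{lem:half}(a) gives
\begin{equation}\label{eq:product}
\omega=P(t,t')\,\omega^{(2)}(s,s')\quad\text{with }P\in\cA,
\qquad\text{so}\qquad\omega^{cc'}=P_{cc'}\omega^{(2)} .
\end{equation}
We make this $P$ play the part of $P_{i+1}$, by a chain of linear
equations in the manner of Higman's linearization trick \cite{Higman}.
Relabel the $z_b$ with $b<B^{i+1}$ as $z_{a,\mu}$, where $a<B^i$, $\mu$
is a monomial of degree $|\mu|\le D$, and $z_{a,1}=z_a$. For
$\mu\ne1$ choose a factorization $\mu=P_{cc'}\mu'$. Replace the
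equation $z_{a,\mu}(\omega^{(2)})=0$ of $E$ by
\[
z_{a,\mu}(\omega^{(2)})=\eps\,z_{a,\mu'}(\omega^{cc'}),
\]
where a form acts on the skew part of its argument. Under
\eqref{eq:product} these equations give exactly
$z_{a,\mu}=\eps^{|\mu|}\mu(P)z_a$. In $H$ and the $F_j$, replace each
product $\mu(P_{i+1})z_a$ by $\eps^{-|\mu|}z_{a,\mu}$. The parameter
$P_{i+1}$ has now disappeared. Write
$F_{i+1}=(F^0,F^1)\in\R\times\R^{12}$.

Consider pairs $(\omega,p)$ satisfying \eqref{eq:W0}, the modified
equations $E=H=0$, and the conditions \eqref{eq:problem} with $j>i+1$.
For small $\eps$ they have $\omega^{(2)}\notin S_{n'}^-$, since the
original $E$ has no zero there. Thus \eqref{eq:product} holds. For
small $\eps$ they also satisfy
\begin{equation}\label{eq:avoid}
y\ne0,\qquad(P,F^0/y,F^1/y)\notin\cK,
\end{equation}
since otherwise a limit as $\eps\to0$ would solve the $i$-th problem.
Fix such an $\eps$.

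\emph{The digits $1100$.} In place of \eqref{eq:W0} impose
\begin{align}
W_1(\omega^{(1)})&=\delta\,(s+1)^{2n'}\bigl(y\,(v^2+1),\,F^0\bigr),
\label{eq:upper}\\
W_\lambda(\omega)&=\delta'\,(u-u_0)^{8n'+2}F^1 .\label{eq:lower}
\end{align}
The degrees on the two sides agree. In a suitable basis only $13$ of
these equations involve $p$. They join $H$, and the others join $E$.
This defines an $(i+1)$-th problem with the three properties.

Suppose it is solvable for all $\delta,\delta'>0$. Normalize the
solutions and pass to subsequences. Letting $\delta'\to0$ gives
$(\omega_\delta,p_\delta)$, and then letting $\delta\to0$ gives
$(\omega,p)$, which satisfies \eqref{eq:product} and \eqref{eq:avoid}.
Lemma~\ref{lem:limit}, applied to \eqref{eq:lower}, represents the
first limit as
\[
\omega_\delta=R_\delta\cdot(U_\delta\wedge V_\delta)(t^4,t'^4),
\qquad\text{so}\qquad
\omega_\delta^{(1)}=(\rho_\lambda^2R_\delta)(U_\delta\wedge V_\delta).
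\]
Apply the lemma again, to \eqref{eq:upper}, with $u,s$ in place of
$t,u$. We get $R_\delta\to R$ and
$(U_\delta,V_\delta)\to(hU(s),hV(s))$. Here $U,V$ have degree $n'$,
because $\omega^{(2)}\notin S_{n'}^-$. Thus $h\in\R[u]_j$ with
$j\le3$, so $h$ is primitive. Moreover $U_\delta,V_\delta$ have degree
$4n'+j$, and $P$ is proportional to $R\,[h(t^4)]$. Since $y\ne0$,
equations \eqref{eq:flat} and \eqref{eq:upper} show that the form
$(\rho_\lambda^2R_\delta)^\flat$, of degree $3-j$, divides
$(v^2+1)^{2n'+1}$. Hence $j=3$ or $j=1$.

If $j=3$, Lemma~\ref{lem:limit}(b), at the point $s=-1$, shows that
$(P,F^0/y,F^1/y)$ satisfies (i). This contradicts \eqref{eq:avoid}.

If $j=1$, rescale so that $R_\delta,R\in\cE$, and put
$N=\rho_\lambda^2R$. Choose $h^*\in\R[u]_1$ with
$h\wedge h^*=1\wedge u$. Write the polynomial $g$ of
Lemma~\ref{lem:limit}(a) as $\varphi(v)h+\psi(v)h^*$. The first
component of \eqref{eq:upper} gives $\psi=y(s+1)^{2n'}$. By
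\eqref{eq:beta}, the second then reads
\[
(s+1)^{2n'}\bigl(F^0-y\beta(R)\bigr)
=\varphi_o(s)\,\bigl(\rho_1(N[h])\bigr)^\flat(s).
\]
The last factor is $a-bs$ with $a\ge0$, and $b>0$ because $N_{22}=1$.
Setting $s=a/b$ gives $F^0=y\beta(R)$. If $R$ is good, so is $R_\delta$
for small $\delta$. Lemma~\ref{lem:limit}(b), applied to
\eqref{eq:lower} with $e=4n'+1$, then gives
$F^1(\omega_\delta,p_\delta)\in K(R_\delta)$, and in the limit
$F^1/y\in K(R)$. So (ii) holds whether or not $R$ is good, again
contradicting \eqref{eq:avoid}. Therefore some choice of
$\delta,\delta'$ makes the problem unsolvable.

Finally, all our forms lie in the span of $\tilde E_0$ and the forms
$z_{a,\mu'}(\omega^{cc'})$. The $z_a$ with $a<B^4$ involve only
coefficients with indices below $2B^4$, and each of the $176$ digits
doubles this bound. So $C=2^{177}B^4$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
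Put $k=C^2$, $n=d-1$ and $g=\lfloor\nu(n)/2\rfloor$. Read the digits of
$n$ from the left, lifting at each digit. At each of the first $g$
occurrences of the word, apply Proposition~\ref{prop:remove} after the
initial $1^k$. After $g'$ applications, in degree $n'$, the system has
$2n'-\alpha(n')-g'$ forms. By Lemma~\ref{lem:cost} its cost is at most
$2n'-\alpha(n')+kg'$. That lemma applies at every digit, because
$\alpha(n')\ge kg'$.

Stop after the $g$-th application. At least $gk$ digits remain, and
$2^{gk}\ge(k+1)g$. Proposition~\ref{prop:vectors} gives
$m_\C(d)\le2n+1+2n-\alpha(n)-g$, which is \eqref{eq:main}.

For the last assertion, let $l$ be the length of the word, and cut the
digits of a uniformly random $n<2^r$ into blocks of length $l$. Each
block equals the word with probability $2^{-l}$, independently. By
Chernoff's inequality, $\nu(n)\ge2^{-l-1}\lfloor r/l\rfloor$ outside an
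event of probability exponentially small in $r$. Since
$\alpha(n)\le r$, the assertion follows.
\end{proof}

\appendix

\section{The finite problem}\label{app:finite}

We prove Proposition~\ref{prop:finite}. A suitable constant value
$(\kappa,A)$ meets $\cK'$ only along circles in a six-manifold. We
enclose these circles in balls, and on a product of four balls the
obstruction lies in the trivial group $\pi_{23}(S^{19})$.

\emph{The range of $\beta$.} For $R\in\cE$, the matrix
$\rho_\lambda^2R$ is the Gram matrix of vectors $p_0,p_1,p_2$ with
$|p_0|=|p_2|=1$ and $|p_1|^2=2p_0\cdot p_2$. Hence
$\beta(R)=p_1\cdot(p_0+p_2)\le2\sqrt2$, and equality forces
$\rho_\lambda^2R=[h_+]$. For $h=\sum_{c<4}t^ch_c(u)\in\R[t]_8$,
\begin{equation}\label{eq:components}
\rho_\lambda^2[h]=[h_0]+\lambda[h_1]+\lambda[h_2]+\lambda^2[h_3],
\end{equation}
and $h_1,h_2,h_3$ have degree $\le1$. So $\beta(R)=2\sqrt2$ only for
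$R=R_+$.

\emph{A contractible loop.} For $\xi=(h_1,h_2,h_3)\in\R^6$ put
$h^0_\xi=h_+(t^4)+\sum_{c=1}^3t^ch_c(t^4)$. These are the monic octics
with constant term $1$ and middle coefficient $\sqrt2$. Let
\begin{align*}
\Omega^0&=\{(\xi,g)\in\R^6\times\R[t]_8:\ h^0_\xi,g\text{ coprime}\},\\
\Gamma&=\{(0,g(t^4)):\ g\in\R[u]_2,\ g\perp h_+,\ |g|=1\}.
\end{align*}
We claim that the circle $\Gamma$ is null-homotopic in $\Omega^0$. The
argument exchanges roots, as is familiar from the topology of spaces of
rational functions \cite{Segal}.

The roots $t_1,\dots,t_4$ of $h^0_0$ in the upper half-plane have
arguments $3\pi/16$, $5\pi/16$, $11\pi/16$, $13\pi/16$. Evaluation at
them identifies the fibre of $\Omega^0$ over $\xi=0$ with $(\C^*)^4$,
up to homotopy. Let $\gamma_1,\dots,\gamma_4$ be its standard loops,
based at $g=1$. Since $t_1^4=t_3^4$ is conjugate to $t_2^4=t_4^4$, the
circle $\Gamma$ represents
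$\gamma_1\gamma_2^{-1}\gamma_3\gamma_4^{-1}$ or its inverse. Suppose
that a loop $\xi(\tau)$, along which all roots are simple and non-real,
exchanges $t_1$ and $t_2$. The loop $(\xi(\tau),1)$ conjugates
$\gamma_1$ to $\gamma_2$, and it contracts inside
$\R^6\times\{1\}\subset\Omega^0$. So $\gamma_1=\gamma_2$. The symmetry
$t\mapsto-t$ gives $\gamma_3=\gamma_4$, and the claim follows.

To find the exchange, note that for a monic quartic $H$ the octic
$t^4H(t+1/t)$ is some $h^0_\xi$ exactly when
$H(\sqrt2)+H(-\sqrt2)=2\sqrt2-4$. This holds along the segment from
\[
H_0(z)=(z^2-2)^2-2+\sqrt2\qquad\text{to}\qquad
H_1(z)=(z-\sqrt2)^2\Bigl((z+\sqrt2)^2-\tfrac{2-\sqrt2}4\Bigr),
\]
and $H_0$ gives $\xi=0$. At interior points of the segment, $H$ has
signs $+,-,+,-,+$ at
\[
-2,\quad-\sqrt2,\quad2\cos\tfrac{5\pi}{16},\quad\sqrt2,\quad
2\cos\tfrac{3\pi}{16}.
\]
So the octic keeps simple non-real roots until $t_1$ and $t_2$ merge at
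$t_0=e^{i\pi/4}$ at the end. The other two roots in the upper
half-plane stay simple. Adding a small real combination of $t$ and
$t^2$ changes the value at $t_0$ by an arbitrary small complex number.
Hence the discriminant of the merging pair is locally a submersion to
$\C$, and a small loop around its zero set exchanges the pair.

\emph{Choice of $\lambda$ and $u_0$.} Fix a null-homotopy of $\Gamma$,
and a bounded open ball $\mathbf D\subset\R^6$ containing its
projection. The map $h_0\mapsto h_0(u)h_0(-u)$ is a local
diffeomorphism at $h_+$. By \eqref{eq:components}, for small $\lambda$
we can correct the component $h_0$ of $h^0_\xi$, smoothly and uniformly
slightly, to get monic octics $h_\xi$ with $[h_\xi]\in\cE$ for
$\xi\in\mathbf D$. No correction is needed at $\xi=0$. This identifies
$\mathbf D$ with an open subset of the rank-one kernels in $\cE$. Take
$\lambda$ so small that $\beta>0$ on $\mathbf D$ and that $\Gamma$ is
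still null-homotopic in
\[
\Omega=\{(\xi,g)\in\mathbf D\times\R[t]_8:\ h_\xi,g\text{ coprime}\}.
\]
Then take $u_0<0$ with $|u_0|^{1/4}$ larger than the moduli of all
roots of all $h_\xi$. Every point of $\mathbf D\setminus\{0\}$ is now
good, and so is every $R\ne R_+$ near $R_+$.

By \eqref{eq:kernel}, for $\xi\ne0$ the set $K([h_\xi])$ is the
eight-dimensional space of all $W_\lambda(h_\xi\wedge g)$. Such a
vector lies in $K^-([h_\xi])$ only if $h_\xi,g$ have a common factor.
If $R$ is not of rank one, then $K(R)=K^-(R)$.

\emph{Circles and balls.} Choose $\sigma\in\R^{12}$ whose first
component has seven simple negative roots. By
Lemma~\ref{lem:half}(b), it lies in no $K^-(R)$. For $\beta_0<2\sqrt2$
close to $2\sqrt2$, the level set $\{\beta=\beta_0\}$ is close to $R_+$
and consists of good kernels. So
\[
\Sigma=\{R\in\cE:\ (R,\beta_0,\sigma)\in\cK'\}
\]
is a compact subset of $\mathbf D\setminus\{0\}$. It is cut out by
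$4+1$ equations. By Sard's theorem we may choose $\sigma$, and then
$\beta_0$ arbitrarily close to $2\sqrt2$, so that $\Sigma$ is a finite
union of smooth circles.

On $\Sigma$ write $\sigma=W_\lambda(h_\xi\wedge g_\xi)$ with
$g_\xi\perp h_\xi$. As $\beta_0\to2\sqrt2$ we have $\xi\to0$. Also
$|g_\xi|\to\infty$, since otherwise $h_+(x^2)$ would divide the first
component of $\sigma$. Any limit $g$ of $g_\xi/|g_\xi|$ therefore has
$W_\lambda(h_+(t^4)\wedge g)=0$, so $(0,g)\in\Gamma$. Thus for
$\beta_0$ close enough to $2\sqrt2$ the loops $(\xi,g_\xi/|g_\xi|)$ lie
in a tubular neighbourhood of $\Gamma$, and the loops $(\xi,g_\xi)$
bound discs in $\Omega$.

Since $\dim\mathbf D=6$, general position makes these discs project to
disjoint embedded discs in $\mathbf D\setminus\{0\}$. Thicken them to a
finite disjoint union $\mathbf B$ of closed six-balls, with a slightly
larger concentric union $\mathbf B'$. Extend $g_\xi$ continuously to
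$\mathbf B'$, keeping it coprime to $h_\xi$. Let $G:\cE\to\R^{12}$ be a
continuous extension of $W_\lambda(h_\xi\wedge g_\xi)$. Choose a
continuous $\phi:\cE\to[0,1]$ which vanishes exactly on $\mathbf B$ and
equals $1$ outside a small neighbourhood of $\mathbf B$. Put
\[
\Phi=(\Phi^0,\Phi^1)=(1-\phi)\,(\beta,G)+\phi\,(\beta_0,\sigma).
\]

If $\Phi^0(R)=\beta(R)$, then $R\in\mathbf B$ or $\beta(R)=\beta_0$, so
$R$ is good. We claim that then $\Phi^1(R)\notin K^-(R)$, provided the
neighbourhood is small enough. This is clear when $\phi(R)$ is $0$ or
$1$. If it failed for arbitrarily small neighbourhoods, a limit would
give $R\in\mathbf B$ and $\tau\in[0,1]$ with
\[
\beta(R)=\beta_0,\qquad(1-\tau)G(R)+\tau\sigma\in K^-(R)\subset K(R).
\]
Then either $\tau=0$, or $R\in\Sigma$ and $\sigma=G(R)$. In both cases
$G(R)\in K^-(R)$, contrary to coprimality. This proves the claim.

Take the neighbourhood also so small that its rank-one points lie in
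$\mathbf B'$, and that $0<\Phi^0<2\sqrt2$. On $\mathbf B'$ let $\theta$
be the orthogonal projection of $\Phi-(\beta,0)$ to the rank-five
bundle $\R\times K([h_\xi])^\perp$. It equals $\phi$ times a section
vanishing only on $\Sigma$, so its zero set is $\mathbf B$. With the
claim, this shows that $(R,\Phi(R))\in\cK'$ only for $R\in\mathbf B$.
By compactness and the closedness of $K^-$, there is $\eta>0$ such that
\begin{equation}\label{eq:robust}
|b|\le\eta\ \text{ and }\ (R,\Phi(R)+b)\in\cK'
\quad\Longrightarrow\quad R\in\mathbf B' .
\end{equation}
Shrink $\eta$ so that $\eta<\Phi^0<2\sqrt2-2\eta$.

\emph{Four copies.} Choose a concentric union $\mathbf B''$ strictly
between $\mathbf B$ and $\mathbf B'$ on which $|\theta|\le\eta/4$.
Trivialize the bundle isometrically. The map
\[
\Theta=(\theta,\theta,\theta,\theta):(\mathbf B')^4\to\R^{20}
\]
vanishes exactly on $\mathbf B^4$. Each component of
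$(\mathbf B'')^4$ is a $24$-ball, and $\pi_{23}(S^{19})=0$ \cite{Toda}.
So we can alter $\Theta$ inside these balls, keeping its norm
$\le\eta/2$ there, to a nowhere vanishing map $\Theta+b$. Extend
$b=(b_1,\dots,b_4)$ continuously to $\cE^4$, with values in
$(\R^{13})^4$ and $|b|\le\eta$. Put
$(\kappa_i,A_i)=\Phi(R_i)+b_i(R_1,\dots,R_4)$. By \eqref{eq:robust}, at
every point of $\cE^4$ some $i$ has $(R_i,\kappa_i,A_i)\notin\cK'$.
Moreover all $\kappa_i$ lie in $I=[0,2\sqrt2-\eta]$.

\emph{From $\cE$ to $\cA$.} Let $\mathcal S\subset\cA$ be the compact
set of kernels proportional to some $R\,[\ell(t^4)]$ as in (ii). For
$P\in\mathcal S$, the form $\ell$ is, up to scale, the only real linear
form for which $[\ell]$ divides $\rho_\lambda^2P$. So $R$ is a
continuous function of $P$. Thus $(\kappa_i,A_i)$ is defined on
$\mathcal S^4$. Extend it continuously to $\cA^4$, keeping
$\kappa_i\in I$.

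It remains to avoid (i). With $q_{ab}=h_ag_b-h_bg_a$, where $h_a,g_a$
now denote coefficients,
\[
W_1(h\wedge g)=\bigl(q_{01}+(q_{03}-q_{12})v+q_{23}v^2,\ q_{02}+q_{13}\bigr).
\]
In (i) the Pl\"ucker relation gives $q_{02}q_{13}=1+q_{03}^2$, so
$\kappa\ne0$. Suppose also that $P\in\mathcal S$. Then $h=\ell h_\pm$,
and \eqref{eq:beta} provides one $g$ with $\kappa=\pm2\sqrt2$. The
linear forms $h_e,h_o$ are coprime, since $v^2+1$ has no real root. So
the equation $w(h\wedge g)=v^2+1$ determines $g$ modulo $h$, and no
other $\kappa$ is possible.

Hence the compact set $\mathcal T$ of those $P$ that satisfy (i) for
some $\kappa\in I$ is disjoint from $\mathcal S$. Choose a continuous
$\chi:\cA\to[0,1]$ equal to $1$ on $\mathcal S$ and $0$ on
$\mathcal T$, and put $L_i=(\chi(P_i)\kappa_i,A_i)$. Then (i) never
holds for $(P_i,L_i)$, and (ii) never holds for all four $i$ at once.
Since $\cK$ is closed and $\cA^4$ is compact, close polynomial
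approximations of the $L_i$ have the property required in
Proposition~\ref{prop:finite}.\qed

\end{document}
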